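# LIMIT SETS OF PENALIZED VECTOR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a finite-dimensional vector variational inequality with a continuous cost mapping, whose data are known through approximation sequences. Bianchi, Konnov and Pini proved that the cluster points of their penalty method are solutions. Assuming that the scalarized set-valued costs converge, we determine exactly which sets of solutions can arise in the limit, without monotonicity or coercivity. Let $n$ be the number of variables and $s$ the largest rank of the cost matrix on the solution set. If $n\ge 2s+3$, the criterion reduces to removing zeros from the family of scalarized problems. This reduction can fail when $n=2s+2$, for every $s\ne0,2,6$. Isolated interior solutions are governed by homotopy groups of spheres, and may persist although every scalarization has degree zero.

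**Keywords:** Vector variational inequality; approximation sequence; penalty method; scalarization; limit set; suspension theorem.

## 1. Introduction

Let $D\subseteq\mathbb R^n$ be a nonempty closed convex set, let $C\ne\mathbb R^m$ be a convex cone in $\mathbb R^m$ with nonempty interior, and let $G:D\to L(\mathbb R^n,\mathbb R^m)$ be continuous. The *vector variational inequality problem* (VVI, for short) asks for a point $x^*\in D$ such that

$$\text{(VVI)}\qquad G(x^*)(y-x^*)\notin-\operatorname{int}C\quad\forall y\in D.$$

We denote its solution set by $S$.

For the case where $D$, $G$ and $C$ are known only approximately, Bianchi, Konnov and Pini [3], building on [12], introduced a sequence of scalarized and penalized problems with solution sets $S_k$. Their main result [3, Theorem 3.4] states that these problems are solvable under a coercivity condition, and that cluster points of their solutions lie in $S$; see also the sequel [4]. It does not say which solutions are reached, although a vector problem typically has a continuum of them.

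Lower convergence of perturbed solution sets was studied by means of gap functions in [2], [6]. Degree theory gives sufficient conditions for stability in terms of the limit data [9], [11]. For fixed points, O'Neill [14] showed that the index is the only obstruction to removing solutions, and [8] contains an analogue for games. For underdetermined systems of equations, Franek and Krčál [7] described the perturbed zero sets by homotopy classes. The scalarizations of VVI form such a system, with the weight as an additional unknown. However, a perturbation of $G$ changes this system only *linearly* in the weight, and this restriction turns out to matter.

Our aim is to replace the inclusion of [3] by an exact description. We relax the assumptions on the constraints and drop coercivity. We add one assumption: the scalarized costs converge as sets, whereas [3] requires only an upper limit inclusion. In this setting we prove the following.

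- A closed set $K\subseteq S$ is a possible limit of the sets $S_k$ if and only if there are continuous approximate common descent directions away from $K$ (Theorem 3.3).
- If $n\ge2s+3$, where $s$ is the largest rank of $G$ on $S$, the linearity in the weight can be disregarded (Theorem 4.2). For $n\ge2m+3$ this gives a complete obstruction in cohomotopy groups (Corollary 4.3). The bound $2s+3$ is sharp for all $s\ne0,2,6$ (Example 5.4).
- If $D$ is bounded, the cluster points include a connected set that contains a solution of every scalarized problem (Proposition 5.1).
- Whether an isolated interior solution is always reached is decided by a relative interior condition and a homotopy class, which the degree need not detect (Theorem 5.3).

Section 2 collects the tools, and Section 3 characterizes the limit sets. Section 4 deals with the reduction to scalarized problems, and Section 5 with the existence of convergent sequences of solutions.

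## 2. Preliminary results

We write $\mathbb S^j$ for the $j$-dimensional unit sphere and $\mathbb S=\mathbb S^{n-1}$. The symbols Ls, Li and Lim denote the upper limit, lower limit and limit of sets in the sense of Painlevé and Kuratowski. Further, $d_H$ is the Hausdorff distance, ri is the relative interior, and $\operatorname{dist}(x,\emptyset)=+\infty$. Spaces of continuous maps carry the uniform topology.

Let $C^*=\{q:\langle q,c\rangle\ge0\ \forall c\in C\}$, and put

$$Q=\operatorname{conv}\{q\in C^*:\|q\|=1\},\qquad F(x)=\{G(x)^\top q:q\in Q\}.$$

By [3, Proposition 2.3], a point $x\in D$ belongs to $S$ if and only if, for some $q\in Q$,

$$(\mathrm{VI}_q)\qquad\langle G(x)^\top q,y-x\rangle\ge0\quad\forall y\in D.$$

Let $p$ be the projection onto $D$. We use Robinson's normal maps [15] of these problems:

$$\varphi(z,q)=G(p(z))^\top q+z-p(z),\qquad \Phi(z)=\varphi(z,Q),\qquad Z=\{z:0\in\Phi(z)\}.$$

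The solutions of $\mathrm{VI}_q$ are the projections of the zeros of $\varphi(\cdot,q)$. Hence $S=p(Z)$. Both $S$ and $Z$ are closed, since $Q$ is compact. For $K\subseteq S$ we set $Z_K=Z\cap p^{-1}(K)$.

The map $\Phi$ is $d_H$-continuous with compact convex values. Thus the element $\mu(z)$ of least norm in $\Phi(z)$ depends continuously on $z$, and $\nu=\mu/\|\mu\|$ satisfies

$$\langle v,\nu(z)\rangle>0\qquad\forall v\in\Phi(z),\ z\notin Z.\tag{2.1}$$

**Definition 2.1.** An *$\varepsilon$-field* on $A\subseteq\mathbb R^n$ is a continuous map $d:A\to\mathbb S$ such that

$$\langle\varphi(z,q),d(z)\rangle\ge-\varepsilon\qquad\forall z\in A,\ q\in Q.$$

A compact set is *removable* if it carries an $\varepsilon$-field for every $\varepsilon>0$.

Inside $D$, this says that $-d$ is a descent direction for all weights at once, up to $\varepsilon$. The notion involves only the limit data. By (2.1), compact sets disjoint from $Z$ are removable.

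For a nonempty compact convex set $E\subset\mathbb R^n$ and $\delta>0$, put

$$Y_\delta(E)=\{d\in\mathbb S:\langle v,d\rangle>-\delta\ \ \forall v\in E\}.$$

**Lemma 2.2.**

i. *If $0\notin\operatorname{ri}E$ and $\varepsilon>0$, then, for all small $\delta$, the set $Y_\delta(E)$ is nonempty and its inclusion in $Y_\varepsilon(E)$ is null-homotopic.*

ii. *If $0\in\operatorname{ri}E$ and $L=\operatorname{span}E$, then, for all small $\delta$, the normalized orthogonal projection onto $L^\perp$ is a deformation retraction of $Y_\delta(E)$ onto $\mathbb S\cap L^\perp$.*

Proof: i. Proper separation gives $d_0\in\mathbb S$ and $v_1\in E$ with $\langle v,d_0\rangle\ge0$ on $E$ and $c=\langle v_1,d_0\rangle>0$. If $\delta\le c/2$ and $d\in Y_\delta(E)$, then $\langle v_1,d+d_0\rangle>c/2$. So all points of the segment $[d,d_0]$ have norm at least $\kappa=c/(4\|v_1\|)$. The normalized segments contract $Y_\delta(E)$ to $d_0$ within $Y_{\delta/\kappa}(E)$.

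ii. Take $\delta$ such that $E$ contains the closed $\delta$-ball of $L$. Write $d\in Y_\delta(E)$ as $d'+d''$, with $d'\in L$ and $d''\in L^\perp$. Then $d''\ne0$, for otherwise $-\delta d\in E$. For $t\in[0,1]$, the normalization of $td'+d''$ has $L$-component $\lambda d'$ with $\lambda\in[0,1]$, so it stays in $Y_\delta(E)$. □

Besides the Brouwer degree and elementary homotopy theory [10], we need three classical results.

**(T1)** (Freudenthal; see [10, Corollary 4.24].) *The suspension $\pi_i(\mathbb S^\ell)\to\pi_{i+1}(\mathbb S^{\ell+1})$ is bijective for $i<2\ell-1$ and surjective for $i=2\ell-1$.*

**(T2)** (Adams [1].) *If $\ell\ge2$ and $\ell\ne3,7$, the Whitehead square in $\pi_{2\ell-1}(\mathbb S^\ell)$ is nonzero.* Like every Whitehead product, it has zero suspension.

**(T3)** (Exactness of the cohomotopy sequence [17]; see also [7].) *Let $N$ be a compact metric space with $\dim N\le2n-4$, let $f:N\to\mathbb R^n$ be continuous, and let $N'=\{\|f\|\ge\varepsilon\}$. Collapsing $\{v:\|v\|\ge\varepsilon\}$ to a point turns $f$ into a map $(N,N')\to(\mathbb S^n,*)$. Its class in the cohomotopy group $\pi^n(N,N')$ is zero if and only if $f/\|f\|:N'\to\mathbb S$ extends continuously to $N$.*

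## 3. Limits of penalized approximation problems

A *scheme* is a sequence of data $(V_k,P_k,\tau_k,C_k,G^k)$. Here $V_k\subseteq\mathbb R^n$ is nonempty, closed and convex, $P_k:\mathbb R^n\to[0,\infty)$ is convex, and $\tau_k>0$. The cone $C_k\neq\mathbb R^m$ is convex with nonempty interior, and $G^k:\mathbb R^n\to L(\mathbb R^n,\mathbb R^m)$ is continuous. Define $F^k$ from $G^k$ and $C_k$ as $F$ was defined from $G$ and $C$.

As in [3], let $S_k$ be the set of points $x\in V_k$ for which some $f\in F^k(x)$ satisfies

$$\langle f,y-x\rangle+\tau_k\big(P_k(y)-P_k(x)\big)\ge0\qquad\forall y\in V_k.\tag{3.1}$$

In the following assumptions, $x_k\in V_k$ is any sequence converging to a point $x$ along an infinite set of indices, and the conclusions refer to those indices.

**(H1)**
i. If $\tau_kP_k(x_k)$ is bounded, then $x\in D$;
ii. every $y\in D$ is the limit of a full sequence $y_k\in V_k$ with $\tau_kP_k(y_k)\to0$.

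**(H2)** The sets $F^k(x_k)$ are uniformly bounded and, if $x\in D$, then $\operatorname{Ls}F^k(x_k)\subseteq F(x)$.

**(H3)** If $x\in D$, then $F(x)\subseteq\operatorname{Li}F^k(x_k)$.

A scheme satisfying **H1–H3** will be called *regular*.

**Remark 3.1.** i. In [3] one has $D=V\cap W$, $\operatorname{Ls}V_k\subseteq V$ and $\tau_k\to\infty$. It is assumed that $\liminf P_k(x_k)=0$ forces $x\in W$, and that **H1**-ii holds with $P_k(y_k)=0$ for large $k$. Moreover, $\operatorname{Ls}C_k^*\subseteq C^*$, the matrices $G^k(x_k)$ are bounded, and $\operatorname{Ls}F^k(x_k)\subseteq F(x)$. Read along subsequences, as in the proof given there, these conditions imply **H1** and **H2**. The remaining assumption of [3] is a coercivity condition, which holds whenever the sets $V_k$ are bounded.

ii. Suppose that $G^k(x_k)$ is bounded, and tends to $G(x)$ when $x\in D$. If $\operatorname{Lim}C_k^*=C^*$, then **H2** and **H3** hold, because the sets of weights converge to $Q$. If only $\operatorname{Ls}C_k^*\subseteq C^*$, every subsequence has a further one along which $C_k^*$ converges. Along it, **H2** and **H3** hold with $C$ replaced by the dual of the limit cone.

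Let $h_k$ equal $\tau_kP_k$ on $V_k$ and $+\infty$ elsewhere, and let $p_k(z)$ be the minimizer of $h_k+\frac12\|\cdot-z\|^2$. Inequality (3.1) means that $-f\in\partial h_k(x)$, that is, $x=p_k(x-f)$. Therefore

$$S_k=\{p_k(z):0\in\Phi_k(z)\},\qquad \Phi_k(z)=F^k(p_k(z))+z-p_k(z).\tag{3.2}$$

The next lemma is a standard epi-convergence argument.

**Lemma 3.2.** *Under **H1**, $p_k\to p$ uniformly on compact sets. For a regular scheme, $d_H(\Phi_k(z),\Phi(z))\to0$ uniformly on compact sets.*

Proof: Fix $z$, and take $y_k\to p(z)$ as in **H1**-ii. Then

$$h_k(p_k(z))+\tfrac12\|p_k(z)-z\|^2\le h_k(y_k)+\tfrac12\|y_k-z\|^2\to\tfrac12\operatorname{dist}(z,D)^2.$$

So $p_k(z)$ is bounded, and by **H1**-i its cluster points are points of $D$ nearest to $z$. Hence $p_k(z)\to p(z)$. The convergence is locally uniform because the maps $p_k$ are nonexpansive.

If $z_k\to z$ along a subsequence, then $p_k(z_k)\to p(z)\in D$, and **H2–H3** give $d_H(\Phi_k(z_k),\Phi(z))\to0$. Since $\Phi$ is continuous, the second assertion follows. □

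We can now describe the limit sets. Assertion i is the convergence statement of [3, Theorem 3.4] under weaker assumptions.

**Theorem 3.3.**

i. *Under **H1** and **H2**, $\operatorname{Ls}S_k\subseteq S$.*

ii. *Let the scheme be regular, and let $A$ be compact and not removable. Then, for all large $k$, there are solutions $x_k\in S_k$ such that $\operatorname{dist}(x_k,p(Z\cap A))\to0$.*

iii. *For a closed, possibly empty, set $K\subseteq S$, the following are equivalent:*

  (a) *$K=\operatorname{Ls}S_k$ for some regular scheme;*

  (b) *every compact set disjoint from $Z_K$ is removable;*

  (c) *$K=\operatorname{Lim}S_k$ for a regular scheme that satisfies all the assumptions of [3, Theorem 3.4], with $C_k=C$ and $G^k\to G$ uniformly on $D$.*

*In (c), one may prescribe the parameters $\tau_k\to\infty$ and arbitrary positive bounds for $\sup_D\|G^k-G\|$.*

Proof: i. Let $x_k\in S_k$ tend to $x$ along a subsequence, with $f_k$ as in (3.1). By **H2** we may assume that $f_k\to f$. Lemma 3.2 and $x_k=p_k(x_k-f_k)$ give $x=p(x-f)\in D$. Then $f\in F(x)$ by **H2**, so $x-f\in Z$ and $x\in S$.

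ii. Suppose that $0\notin\Phi_k(z)$ for all $z\in A$. As in (2.1), the normalized element of least norm of $\Phi_k(z)$ is continuous on $A$, and has positive scalar product with all of $\Phi_k(z)$. It is therefore an $\varepsilon$-field on $A$ for $\varepsilon=\max_A d_H(\Phi_k,\Phi)$. Since $A$ is not removable, Lemma 3.2 shows that this happens for only finitely many $k$.

For the other indices, choose $z_k\in A$ with $0\in\Phi_k(z_k)$, and set $x_k=p_k(z_k)\in S_k$. By Lemma 3.2, all cluster points of $z_k$ lie in $Z\cap A$, and $x_k-p(z_k)\to0$.

iii. Clearly (c) implies (a). Assume (a), and let $A$ be compact and not removable. By ii, $K$ meets $p(Z\cap A)$, so $A$ meets $Z_K$. This proves (b).

Now assume (b), and take any positive sequences $\tau_k\to\infty$ and $\varepsilon_k\to0$. The set

$$A_k=\{z:\|z\|\le k,\ \operatorname{dist}(z,Z_K)\ge1/k\}$$

carries an $\varepsilon_k$-field $d_k$. By Tietze's theorem, extend it continuously to $\mathbb R^n$ so that $\|d_k\|\le1$ and $d_k=0$ on $Z_K$. Fix $x^0\in D$, and fix $e\in\operatorname{int}C$ with $\langle q,e\rangle\ge2$ on $Q$. Put $C_k=C$ and

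$$V_k=\{x:\operatorname{dist}(x,D)\le\tau_k^{-1/2},\ \|x-x^0\|\le k\},\qquad P_k=\tfrac12\operatorname{dist}(\cdot,D)^2,$$

$$T_k(x)=p(x)+\tau_k(x-p(x)),\qquad G^k(x)=G(p(x))+\varepsilon_k\,e\,d_k(T_k(x))^\top.$$

The sets $V_k$ are compact and convex, $\operatorname{Ls}V_k=D$, and each point of $D$ lies in $V_k$ for large $k$. Also $\|G^k-G\circ p\|\le\varepsilon_k\|e\|$. Hence the scheme is regular and satisfies all the conditions in Remark 3.1-i.

For $z=T_k(x)$ we have $p(z)=p(x)$, and thus

$$G^k(x)^\top q+\tau_k\nabla P_k(x)=\varphi(z,q)+\varepsilon_k\langle q,e\rangle d_k(z).\tag{3.3}$$

A point $x\in V_k$ belongs to $S_k$ if (3.3) vanishes for some $q\in Q$. The converse holds when $x\in\operatorname{int}V_k$.

Let $x\in K$, and choose $z\in Z$ with $p(z)=x$. The points $x_k=x+(z-x)/\tau_k$ satisfy $T_k(x_k)=z$, and lie in $V_k$ for large $k$. Since $d_k(z)=0$, they then belong to $S_k$. Thus $K\subseteq\operatorname{Li}S_k$.

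Conversely, let $x_k\in S_k$ tend to $x$ along a subsequence. We have $p(x_k)\in V_k$, because $\|p(x_k)-x^0\|\le\|x_k-x^0\|$. Taking $y=p(x_k)$ in (3.1) gives

$$\tau_k\operatorname{dist}(x_k,D)\le2\|f_k\|,$$

and the right-hand side is bounded. So $z_k=T_k(x_k)$ is bounded, and $x_k\in\operatorname{int}V_k$ for large $k$. For these $k$, (3.3) vanishes at $z_k$ for some $q$.

On $A_k$, however, the scalar product of (3.3) with $d_k(z)$ is at least $\varepsilon_k$. Hence $z_k\notin A_k$, which for large $k$ means that $\operatorname{dist}(z_k,Z_K)<1/k$. It follows that $\operatorname{dist}(p(x_k),K)<1/k$, and $x\in K$. □

## 4. Reduction to scalarized problems

Let $s=\max_{x\in S}\operatorname{rank}G(x)$, with $s=0$ if $S$ is empty. For a compact set $A$, consider the condition

**(R)** *the restriction of $\varphi$ to $A\times Q$ is a uniform limit of continuous maps without zeros.*

Here each scalarized problem may be perturbed separately, subject only to continuity in $q$. We shall prove that, for $n\ge2s+3$, this freedom removes no additional solutions.

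For an affine map $a:Q\to\mathbb R^n$, let $X_\delta(a)$ be the space of continuous maps $u:Q\to\mathbb S$ such that

$$\langle a(q),u(q)\rangle>-\delta\qquad\forall q\in Q.$$

The constant maps in $X_\delta(a)$ form the set $Y_\delta(a(Q))$. The following lemma is the main step.

**Lemma 4.1.** *Let $E=a(Q)$, and suppose that $0\notin E$ or $n\ge2\dim E+3$. For every $\varepsilon>0$ there is $\delta\in(0,\varepsilon]$ with the following property. If a continuous map of a closed ball of dimension $j\le n$ into $X_\delta(a)$ sends the boundary into $Y_\delta(E)$, then it is homotopic in $X_\varepsilon(a)$, relative to the boundary, to a map into $Y_\varepsilon(E)$.*

Proof: We write $X_\delta$ and $Y_\delta$ for brevity.

*Case 1: $0\notin\operatorname{ri}E$.* We first show that the inclusion $X_\delta\to X_\varepsilon$ is null-homotopic for small $\delta$. Choose $q^0\in Q$ with $v_0=a(q^0)\in\operatorname{ri}E$, and put $q_t=(1-t)q+tq^0$.

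If $a(q)\ne0$, the segment $[a(q),v_0]$ misses the origin, since its points other than $a(q)$ lie in $\operatorname{ri}E$. So the directions of $a(q_t)$ and $a(q)$ are never opposite. Let $R(q,t)$ be the planar rotation taking the first direction to the second. It is continuous in $(q,t)$, and $R(q,0)=I$.

Take a continuous $\chi:Q\to[0,1]$ equal to $0$ where $\|a\|\le\varepsilon/2$ and to $1$ where $\|a\|\ge\varepsilon$. For $u\in X_\delta$ set

$$u_t(q)=R(q,\chi(q)t)\,u(q_t),$$

with $R=I$ where $a(q)=0$. If $\|a(q)\|<\varepsilon$, the inequality defining $X_\varepsilon$ is automatic. If $\|a(q)\|\ge\varepsilon$, then

$$\langle a(q),u_t(q)\rangle=\frac{\|a(q)\|}{\|a(q_t)\|}\langle a(q_t),u(q_t)\rangle>-M\delta,$$

where $M\ge1$ bounds the ratio on this compact set of pairs $(q,t)$. Thus $u_t\in X_\varepsilon$ when $M\delta\le\varepsilon$.

The final map $u_1=R(\cdot,\chi(\cdot))u(q^0)$ depends only on $u(q^0)$. If $\delta<\|v_0\|$, this vector is not opposite to $v_0$. Move it to $v_0/\|v_0\|$ along the shortest arc. Its scalar product with $v_0$ does not decrease, so we remain in $X_\varepsilon$. This completes the contraction.

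Now choose $\delta\le\delta_1\le\varepsilon$ such that $X_{\delta_1}\to X_\varepsilon$ and $Y_\delta\to Y_{\delta_1}$ are null-homotopic, using Lemma 2.2-i. The boundary values of the given map extend to a map of the ball into $Y_{\delta_1}$. The two maps form a sphere in $X_{\delta_1}$, which is null-homotopic in $X_\varepsilon$. This gives the required homotopy.

*Case 2: $0\in\operatorname{ri}E$.* Let $L=\operatorname{span}E$ and $r=\dim L$, and let $\Delta$ be the closed unit ball of $L$. It suffices to show that the pair $(X_\delta,Y_\delta)$ is $n$-connected for small $\delta$.

Since $\operatorname{ri}E=a(\operatorname{ri}Q)$, for small $\delta$ there is an affine map $\sigma:\Delta\to Q$ with $a(\sigma(v))=\delta v$. Define $b:Q\to\Delta$ by $b=a/\max\{\delta,\|a\|\}$, and consider the spaces of continuous maps

$$\begin{aligned}
\widetilde X&=\{u:Q\to\mathbb S:\ u(q)\ne-b(q)\ \ \forall q\},\\
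\widetilde{\mathcal M}&=\{w:\Delta\to\mathbb S:\ w(v)\ne-v\ \ \forall v\},\\
\mathcal M&=\{w:\Delta\to\mathbb S:\ w(v)=v\ \text{ if }\|v\|=1\}.
\end{aligned}$$

We have $X_\delta\subseteq\widetilde X$. For $u\in\widetilde X$ and $t\in[0,1]$, the map $ta+\delta u$ has no zeros; let $u_t$ be its normalization. The function $\langle a,u_t\rangle=\frac{d}{dt}\|ta+\delta u\|$ is nondecreasing in $t$, so this homotopy preserves both $\widetilde X$ and $X_\delta$. Moreover,

$$\langle a,u_1\rangle=\|a+\delta u\|-\delta\langle u,u_1\rangle>-\delta.$$

Hence the inclusion $X_\delta\to\widetilde X$ is a homotopy equivalence.

Next, $b\circ\sigma$ is the identity, and $b$ is constant on each segment $[q,\sigma(b(q))]$. So $u\mapsto u\circ\sigma$ and $w\mapsto w\circ b$ are mutually inverse homotopy equivalences between $\widetilde X$ and $\widetilde{\mathcal M}$, and they preserve constants. By Lemma 2.2-ii, it remains to study the inclusion of the constants $\mathbb S\cap L^\perp$ in $\widetilde{\mathcal M}$. For $r=0$ this is the identity, so let $r\ge1$.

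Restriction to $\partial\Delta$ is a fibration of $\widetilde{\mathcal M}$ over the space of maps $w:\partial\Delta\to\mathbb S$ with $w(v)\ne-v$ for all $v$. This base contracts along normalized segments, and $\mathcal M$ is a fibre. So $\mathcal M\to\widetilde{\mathcal M}$ is a homotopy equivalence. The homotopy $tv+\sqrt{1-t^2\|v\|^2}\,d$ deforms the inclusion of the constants into

$$J:\mathbb S\cap L^\perp\to\mathcal M,\qquad J(d)(v)=v+\sqrt{1-\|v\|^2}\,d.$$

A map $\mathbb S^i\to\mathcal M$ is the same as a map of the join $\mathbb S^i*\partial\Delta=\mathbb S^{i+r}$ into $\mathbb S$ that equals the inclusion on $\partial\Delta$. Such maps form a fibre of the restriction fibration

$$\operatorname{Map}(\mathbb S^{i+r},\mathbb S)\to\operatorname{Map}(\partial\Delta,\mathbb S).$$

Its base is connected and simply connected, since $r<n-1$. So the fibre and the total space have the same path components, and free homotopy classes of maps $\mathbb S^i\to\mathcal M$ correspond bijectively to $\pi_{i+r}(\mathbb S)$. As $r+1<n-1$, the cases $i=0,1$ show that $\mathcal M$ is connected and simply connected. We may therefore identify $\pi_i(\mathcal M)$ with $\pi_{i+r}(\mathbb S)$.

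By its formula, $J$ then induces the $r$-fold suspension

$$\pi_i(\mathbb S^{n-r-1})\to\pi_{i+r}(\mathbb S^{n-1}).$$

Since $n\le2(n-r-1)-1$, **T1** shows that this map is bijective for $i<n$ and surjective for $i=n$. Thus $(X_\delta,Y_\delta)$ is $n$-connected. □

We pass to a global statement by induction over skeleta, as in the finite-dimensional selection theory of Michael [13].

**Theorem 4.2.** *Let $n\ge2s+3$. Then a compact set is removable if and only if it satisfies **R**. Consequently, a closed set $K\subseteq S$ equals $\operatorname{Lim}S_k$ for some regular scheme if and only if **R** holds on every compact set disjoint from $Z_K$.*

Proof: If $d$ is an $\varepsilon$-field on $A$, then $\varphi+2\varepsilon d$ has no zeros on $A\times Q$. So removability implies **R**.

Conversely, assume **R** on $A$, and fix a cube $N$ containing $A$. Write $a_z=\varphi(z,\cdot)$ and $X_\delta(z)=X_\delta(a_z)$. Note that

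$$\max_Q\|a_z-a_{z'}\|\le\eta\quad\Longrightarrow\quad X_\delta(z)\subseteq X_{\delta+\eta}(z').\tag{4.1}$$

Lemma 4.1 applies to every $a_z$, since $\dim a_z(Q)\le s$ for $z\in Z$. If $\delta_0$ works at $z_0$ for $\varepsilon/2$, then by (4.1) $\delta_0/2$ works for $\varepsilon$ at all points near $z_0$. By compactness, a single number $\delta(\varepsilon)\le\varepsilon$ works on all of $N$.

Given $\varepsilon>0$, put

$$\varepsilon_n=\varepsilon,\qquad \varepsilon_{j-1}=\tfrac12\delta(\varepsilon_j/2)\quad(j=n,\dots,0),\qquad\eta=\varepsilon_{-1}.$$

By **R** and Tietze's theorem, there are a neighbourhood $U$ of $A$ and a continuous map $g$ without zeros on $U\times Q$ such that $\|g-\varphi\|<\eta$. Then $u(z)=g(z,\cdot)/\|g(z,\cdot)\|$ belongs to $X_\eta(z)$.

Triangulate $N$ so finely that the simplices meeting $A$ lie in $U$, and that $a_z$ varies by at most $\eta$ on each simplex. Let $\mathcal T$ be the complex formed by the simplices meeting $A$ and their faces. We construct a homotopy $\Theta:\mathcal T\times[0,1]\to\operatorname{Map}(Q,\mathbb S)$ such that $\Theta(z,0)=u(z)$, each $\Theta(z,1)$ is a constant map, and $\Theta(z,t)\in X_{\varepsilon_j}(z)$ on the $j$-skeleton.

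Suppose that $\Theta$ is defined over the $(j-1)$-skeleton, which is empty if $j=0$. Take a $j$-simplex $\Lambda$ and a point $z_\Lambda\in\Lambda$. The values of $\Theta$ are prescribed on the $j$-ball

$$(\Lambda\times\{0\})\cup(\partial\Lambda\times[0,1]).$$

By (4.1) they lie in $X_{2\varepsilon_{j-1}}(z_\Lambda)$, and on the boundary $\partial\Lambda\times\{1\}$ they are constant maps. The homotopy in Lemma 4.1 extends $\Theta$ to $\Lambda\times[0,1]$, with values in $X_{\varepsilon_j/2}(z_\Lambda)$ and with constant maps as values on $\Lambda\times\{1\}$. By (4.1) again, $\Theta(z,t)\in X_{\varepsilon_j}(z)$ for $z\in\Lambda$.

After the step $j=n$, the map $\Theta(\cdot,1)$ is an $\varepsilon$-field on $A$. The last assertion follows from Theorem 3.3-iii. □

Condition **R** is of the kind studied in [7]. Let $o_\varepsilon(A)$ be the cohomotopy class that **T3** associates with $\varphi:A\times Q\to\mathbb R^n$.

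**Corollary 4.3.** *Let $n\ge2m+3$. A closed set $K\subseteq S$ equals $\operatorname{Lim}S_k$ for some regular scheme if and only if $o_\varepsilon(A)=0$ for all $\varepsilon>0$ and all compact sets $A$ disjoint from $Z_K$.*

Proof: We have $s\le m$ and $\dim(A\times Q)\le n+m\le2n-4$. If $o_\varepsilon(A)=0$, then $\varphi/\|\varphi\|$ extends from $\{\|\varphi\|\ge\varepsilon\}$ to a map $u:A\times Q\to\mathbb S$, and $\varphi+\varepsilon u$ has no zeros.

Conversely, let $g$ have no zeros and satisfy $\|g-\varphi\|<\varepsilon$. On $\{\|\varphi\|\ge\varepsilon\}$, the map $\varphi/\|\varphi\|$ is homotopic to $g/\|g\|$. By Borsuk's homotopy extension theorem it extends to $A\times Q$, so $o_\varepsilon(A)=0$. Now apply Theorem 4.2. □

## 5. Existence results

By Theorem 3.3-ii, a single non-removable set yields solvability for large $k$ and a bounded sequence of solutions. We first obtain such sets from the degree. The connectedness argument below follows the continuation theorems of Browder [5] and Solan and Solan [16].

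**Proposition 5.1.** *Consider a regular scheme. Let $x^0\in D$, $\rho>0$, and $\Sigma=\{y\in D:\|y-x^0\|=\rho\}$.*

i. *If $G(y)(x^0-y)\notin\overline C$ for all $y\in\Sigma$, then for large $k$ there are $x_k\in S_k$ with $\limsup\|x_k-x^0\|\le\rho$.*

ii. *If $G(y)(x^0-y)\in-\operatorname{int}C$ for all $y\in\Sigma$, then $\operatorname{Ls}S_k$ has a compact connected subset containing a solution of $\mathrm{VI}_q$ for every $q\in Q$.*

*If $D$ is bounded, both assumptions hold for large $\rho$.*

Proof: i. For each $y\in\Sigma$, some $q\in Q$ satisfies $\langle G(y)^\top q,y-x^0\rangle>0$. A partition of unity gives a continuous $q(\cdot):D\to Q$ with this property on $\Sigma$. Take $M>\rho$ exceeding $\|G(y)\|$ for all $y\in D$ with $\|y-x^0\|\le\rho$, and put

$$\psi(z)=\varphi(z,q(p(z))),\qquad \Omega=\{z:\|p(z)-x^0\|<\rho,\ \|z-p(z)\|<M\}.$$

Suppose that $(1-t)\psi(z)+t(z-x^0)=0$ with $z\in\overline\Omega$ and $t\in[0,1]$. For $y=p(z)$ we get

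$$y-z=(1-t)G(y)^\top q(y)+t(y-x^0).$$

So $\|z-y\|<M$. Since $\langle y-z,y-x^0\rangle\le0$, we also have $y\notin\Sigma$. Thus $z\in\Omega$, and $\deg(\psi,\Omega,0)=1$.

An $\varepsilon$-field on $\partial\Omega$ with $\varepsilon<\min_{\partial\Omega}\|\psi\|$ is nowhere opposite to $\psi$. Each of its continuous extensions to $\overline\Omega$ therefore has degree one, and must vanish somewhere. So $\overline\Omega$ is not removable, and Theorem 3.3-ii applies.

ii. The preceding argument now works for every constant weight, so $Z\cap\partial\Omega=\emptyset$. Let $K=\operatorname{Ls}S_k$ and $\Gamma=Z_K\cap\overline\Omega$. Call a subset of $\Gamma$ *full* if it contains a zero of $\varphi(\cdot,q)$ for every $q\in Q$. We claim that every partition of $\Gamma$ into finitely many compact sets $\Gamma_i$ has a full member.

For small $\eta$, the open $\eta$-neighbourhoods $\Omega_i$ of these sets have disjoint closures in $\Omega$. By Theorem 3.3-iii, the set $\overline\Omega\setminus\bigcup_i\Omega_i$ carries an $\eta$-field $d$. Extend it to $\overline\Omega$ with $\|d\|\le1$. As above, $\deg(d,\Omega,0)=1$ for small $\eta$, so $\deg(d,\Omega_i,0)\ne0$ for some $i$.

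For every $q$, the map $\varphi(\cdot,q)+2\eta d$ has positive scalar product with $d$ on $\partial\Omega_i$. Hence it vanishes at a point of $\Omega_i$, where $\|\varphi(\cdot,q)\|\le2\eta$. Letting $\eta\to0$ along a sequence with fixed $i$ proves the claim.

Suppose that no component of $\Gamma$ is full. Each component then misses the zero set of some $\varphi(\cdot,q)$. As $\Gamma$ is compact, so does one of its relatively open and closed neighbourhoods. Finitely many of these neighbourhoods cover $\Gamma$, and they generate a partition without a full member, a contradiction. The image under $p$ of a full component is the required set. □

**Remark 5.2.** Assertion i needs only one suitable weight at each point of one sphere. In [3, Proposition 4.2], all weights must be coercive and the errors must be bounded at infinity. That result, however, does not use **H3** and applies to every sequence of solutions.

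If $(G(y)-G(x))(y-x)\in\operatorname{int}C$ for all distinct $x,y\in D$, then i applies to every $x^0\in S$ and every $\rho$. In this case $\operatorname{Lim}S_k=S$ for every regular scheme.

The next result goes beyond the degree. Let $x^*\in\operatorname{int}D$ be an isolated point of $S$, and let $B_\rho$ be the closed ball with centre $x^*$ and radius $\rho$. For small $\rho$ we have $\Phi=F$ on $B_\rho$ and $Z\cap B_\rho=\{x^*\}$. Put

$$Y_\delta=Y_\delta(F(x^*)),\qquad\omega(\rho)=\rho+\max_{x\in B_\rho}d_H(F(x),F(x^*)).$$

By (2.1), $\nu$ maps $B_\rho\setminus\{x^*\}$ into $Y_{\omega(\rho)}$. If $0\in\operatorname{ri}F(x^*)$ and $r=\dim F(x^*)$, composing $\nu$ with the retraction of Lemma 2.2-ii gives a map

$$\gamma:\partial B_\rho\to\mathbb S\cap F(x^*)^\perp\cong\mathbb S^{n-r-1}.$$

Its homotopy class does not depend on the small radius $\rho$. For $r=0$ it is the usual index.

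**Theorem 5.3.** *Let $x^*\in\operatorname{int}D$ be an isolated point of $S$. Then $x^*\in\operatorname{Li}S_k$ for every regular scheme if and only if $0\in\operatorname{ri}F(x^*)$ and $\gamma$ is not null-homotopic. Otherwise, $\operatorname{Lim}S_k=S\setminus\{x^*\}$ for some regular scheme.*

Proof: Suppose that the condition fails, and fix $\varepsilon>0$. By Lemma 2.2, for small $\rho$ the restriction of $\nu$ to $\partial B_\rho$ is null-homotopic in $Y_\varepsilon$. So it extends to a map $B_\rho\to Y_\varepsilon$, which is a $2\varepsilon$-field when $\omega(\rho)\le\varepsilon$. Gluing it with $\nu$ outside $B_\rho$, we obtain a $2\varepsilon$-field on the complement of $Z\setminus\{x^*\}=Z_{S\setminus\{x^*\}}$. Theorem 3.3-iii now gives the last assertion.

Suppose that the condition holds. Fix $\delta$ as in Lemma 2.2-ii, and a small $\rho$ with $\omega(\rho)\le\delta/2$. Assume that $B_\rho$ carries an $\varepsilon$-field $d$ with

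$$2\varepsilon\le\min\{\delta/2,\ \min\nolimits_{\partial B_\rho}\|\mu\|\}.$$

Then $d$ maps $B_\rho$ into $Y_\delta$. On $\partial B_\rho$ we have $\langle\nu,d\rangle\ge-1/2$, so $\|(1-t)\nu+td\|\ge1/2$ for $t\in[0,1]$. The normalizations of these maps are $2\varepsilon$-fields, and thus take values in $Y_\delta$. It follows that $\gamma$ is null-homotopic, a contradiction. Hence $B_\rho$ is not removable, and Theorem 3.3-ii gives $x_k\in S_k$ with $x_k\to x^*$. □

Finally, we show that all these homotopy classes occur, and that the bound in Theorem 4.2 is sharp. Cones over maps of spheres are used in a similar way in [7].

**Example 5.4.** Let $1\le s<n$, and let $\alpha:\mathbb S^{n-1}\to\mathbb S^{n-s-1}$ be continuous. Put $h(x)=\|x\|\alpha(x/\|x\|)$, with $h(0)=0$. Take $D=\mathbb R^n$, $m=s+1$ and $C=\mathbb R^m_+$. Let $w_1,\dots,w_m$ be the vertices of an $s$-simplex in $\mathbb R^s$ with barycentre $0$, and let $G$ have the rows

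$$G_j(x)=(h(x),w_j)\in\mathbb R^{n-s}\times\mathbb R^s.$$

With $\lambda(q)=\sum_jq_j\in[1,\sqrt m]$ and $w(q)=\lambda(q)^{-1}\sum_jq_jw_j$, we have

$$\varphi(x,q)=\lambda(q)\,(h(x),w(q)).$$

Hence $S=\{0\}$, $\operatorname{rank}G(0)=s$, $0\in\operatorname{ri}F(0)$, and $\gamma=\alpha$ up to scaling. By Theorem 5.3, every regular scheme has solutions tending to $0$ if and only if $\alpha$ is not null-homotopic.

This already happens for $n=4$ and $m=2$, with $\alpha$ the Hopf map. Yet no continuous selection of $F$ takes a value in $\{0\}\times\mathbb R^s$ away from the origin. So every scalarization, with constant or variable weights, has degree zero.

Now let $n=2s+2$ with $s\ne2,6$, and let $\alpha$ represent the Whitehead square in $\pi_{2s+1}(\mathbb S^{s+1})$. By **T2** and the proof of Theorem 5.3, small balls around $0$ are not removable.

On the other hand, $(x,w)\mapsto(h(x),w)$ preserves the norm, and on each sphere about the origin it is the $s$-fold suspension of $\alpha$, which is null-homotopic. We can therefore redefine this map inside the ball of radius $\varepsilon$ so that its values there have norm $\varepsilon$. Substituting the new map into the formula for $\varphi$ gives a map without zeros at distance at most $2\varepsilon\sqrt m$ from $\varphi$.

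Thus **R** holds on every compact set, although the empty set is not the limit of any regular scheme. Both assertions of Theorem 4.2 can therefore fail for $n=2s+2$, whenever $s\ne0,2,6$. We do not settle the sharpness for these three values.

## References

[1] Adams, J.F.: On the non-existence of elements of Hopf invariant one. Ann. of Math. 72, 20–104 (1960)

[2] Anh, L.Q., Bantaojai, T., Hung, N.V., Tam, V.M., and Wangkeeree, R.: Painlevé–Kuratowski convergences of the solution sets for generalized vector quasi-equilibrium problems. Comput. Appl. Math. 37, 3832–3845 (2018)

[3] Bianchi, M., Konnov, I.V., and Pini, R.: Limit vector variational inequality problems via scalarization. J. Global Optim. 72, 579–590 (2018)

[4] Bianchi, M., Konnov, I.V., and Pini, R.: Limit vector variational inequalities and market equilibrium problems. Optim. Lett. 15, 817–832 (2021)

[5] Browder, F.E.: On continuity of fixed points under deformations of continuous mappings. Summa Brasil. Math. 4, 183–191 (1960)

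[6] Fang, Z.M., Li, S.J., and Teo, K.L.: Painlevé–Kuratowski convergences for the solution sets of set-valued weak vector variational inequalities. J. Inequal. Appl., Article ID 435719 (2008)

[7] Franek, P., and Krčál, M.: Persistence of zero sets. arXiv:1507.04310

[8] Govindan, S., Laraki, R., and Pahl, L.: O'Neill's theorem for games. arXiv:2312.03392

[9] Gowda, M.S., and Pang, J.-S.: Stability analysis of variational inequalities and nonlinear complementarity problems, via the mixed linear complementarity problem and degree theory. Math. Oper. Res. 19, 831–879 (1994)

[10] Hatcher, A.: Algebraic Topology. Cambridge University Press, Cambridge (2002)

[11] Kien, B.T., Wong, M.-M., Wong, N.-C., and Yao, J.-C.: Degree theory for generalized variational inequalities and applications. European J. Oper. Res. 192, 730–736 (2009)

[12] Konnov, I.V.: An inexact penalty method for non stationary generalized variational inequalities. Set-Valued Var. Anal. 23, 239–248 (2015)

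[13] Michael, E.: Continuous selections II. Ann. of Math. 64, 562–580 (1956)

[14] O'Neill, B.: Essential sets and fixed points. Amer. J. Math. 75, 497–509 (1953)

[15] Robinson, S.M.: Normal maps induced by linear transformations. Math. Oper. Res. 17, 691–714 (1992)

[16] Solan, E., and Solan, O.N.: Browder's theorem with general parameter space. arXiv:2104.14612

[17] Spanier, E.: Borsuk's cohomotopy groups. Ann. of Math. 50, 203–245 (1949)
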